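# The Exact Value of Retrieval for In-context Learning: Nonlinear Tasks, Finite Corpora, and Chebyshev Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Rawat and Oymak showed that demonstrations with correlation $\alpha$ to the query multiply the effective sample size of in-context learning (ICL) by $\alpha^2d+1$. Their result concerns linear tasks, one-layer models and a Gaussian proxy for retrieval. We study square-integrable tasks on the sphere, arbitrary models, and arbitrary rules for retrieving $n$ of $N$ labeled examples. (1) We prove that optimal retrieval acts as a reduction of the dimension from $d$ to $d/(2\log(N/n))$. The degree-$k$ part of a task becomes learnable when $n$ passes the $k$th power of this quantity, and no corpus of size $N$ lowers the order of this threshold. (2) For every $k\ge2$ and corpora of polynomial or moderately larger size, we determine the exact limiting risk at the threshold. When all lower degrees are present, the amplification factor is $(\alpha^2d)^k/(4^{k-1}k!)$ with $\alpha^2d=2\log(N/n)$. It is attained by spreading the retrieved similarities over Chebyshev nodes. (3) For such tasks we also determine the exact risk of nearest-neighbor retrieval. Its factor is $k!/(\alpha^2d)^k$, so it is worse than random demonstrations by an unbounded factor, whatever model reads the prompt. The main tool is a small-ball inequality for sums of harmonic features.

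## 1 Introduction

A language model can learn a task from demonstrations in its prompt (Brown et al., 2020). In retrieval-augmented generation (RAG), the prompt is assembled for each query from a corpus far larger than the context window (Lewis et al., 2020). The usual rule selects the items most similar to the query.

Much of the theory of ICL treats independent demonstrations of a linear function (Garg et al., 2022; Ahn et al., 2023), where the prompt needs about $d$ examples. Li, Rawat and Oymak (2024) asked why much shorter prompts succeed in practice, and proposed retrieval as one explanation. They modeled retrieved features as Gaussians with correlation $\alpha$ to the query. They found that one layer of linear attention or H3 then behaves as if it had $\alpha^2d+1$ times as many examples.

In that model $\alpha$ is a free parameter, the task is linear, and both the retriever and the architecture are fixed. This leaves three questions.

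- **(Q1)** How much can a corpus of size $N$ shorten the prompt when the task is nonlinear and the retriever and model are unrestricted?
- **(Q2)** What is the optimal risk, and which demonstrations attain it?
- **(Q3)** Is it a good strategy to retrieve the most similar examples?

We answer them for features uniform on the sphere in high dimension.

- **(A1)** The corpus sets $\alpha^2=2\log(N/n)/d$, and degree $k$ is learned at $n\asymp\alpha^{-2k}$ (Theorem 1). A polynomial corpus saves only logarithmic factors. A bounded prompt needs a corpus exponential in $d$.
- **(A2)** For $k\ge2$ we find the limit of the optimal risk throughout the transition (Theorem 2). When all lower degrees are present, an optimal retriever uses the similarities $\alpha\cos(\pi i/k)$, $0\le i\le k$. It therefore includes the *least* similar examples.
- **(A3)** For the same tasks, nearest-neighbor retrieval needs $n\asymp(d\log(N/n))^k$ (Theorem 3). There is a range of prompt lengths in which random demonstrations learn degree $k$ completely and nearest neighbors learn none of it.

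## 2 Problem Setup and Preliminaries

Let $\mu$ be the uniform law on the unit sphere of $\mathbb R^d$. The spherical harmonics of degree $j$ form a space of dimension $D_j\sim d^j/j!$. They give a feature map $\phi_j$ into $\mathbb R^{D_j}$ with
$$\langle\phi_j(z),\phi_j(z')\rangle=P_j(z^\top z'),$$
where $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. Limits are taken as $d\to\infty$, with $n$ and $N$ depending on $d$. Constants $c,C$ do not depend on $d,n,N$.

**Data distribution.** The query $x$ and the corpus features $x_1,\dots,x_N$ are independent with law $\mu$. The labels are $y_i=f(x_i)+\xi_i$, with independent noise $\xi_i\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$. The task $f$ is independent of the features and the noise. We call $\rho_i=x^\top x_i$ the *score* of example $i$.

Decompose $f=\sum_jf_j$ by harmonic degree. Its *spectrum* is $a_j=\mathbb E\|f_j\|_{L^2(\mu)}^2$. We keep the spectrum fixed, normalize $\sum_ja_j=1$, and write
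$$A_k=\sum_{j>k}a_j .$$
The *Gaussian task* is $f_j=\sqrt{a_j}\langle\beta_j,\phi_j\rangle$ with independent $\beta_j\sim\mathcal N(0,I)$. The case $a_1=1$ is isotropic linear regression.

**Retrievers and models.** A retriever sees the query and all $N$ features, and opens $n$ distinct labels. It may be randomized, and each choice may depend on the labels already opened. A model is any function $\hat y$ of the information so obtained. Its risk is $\mathbb E(\hat y-f(x))^2$.

For the Gaussian task, let $\mathcal L_\star$ be the smallest risk over all retrievers and models. Let $\mathcal L_{\rm top}$ and $\mathcal L_{\rm rand}$ be the smallest risks when the retriever takes the $n$ largest scores or $n$ random examples, respectively. Set
$$\ell=\log(N/n),\qquad \alpha=\sqrt{2\ell/d}. \tag{1}$$
When $\ell\to\infty$ and $\alpha\to0$, the $n$th largest score is close to $\alpha$. Thus $\alpha$ plays the role of the correlation in Li et al. (2024).

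### 2.1 Retrieval as Sparse Approximation

For $w\in\mathbb R^N$, define $S_j(w)=\sum_iw_i\phi_j(x_i)$ and
$$Q(w)=\sum_ja_j\|\phi_j(x)-S_j(w)\|^2+\sigma^2\|w\|^2 .$$

**Proposition 1.**

*(a) For the Gaussian task, the best risk of a retriever that opens the set $\mathcal S$ is $\mathbb E\min_{\operatorname{supp}w\subseteq\mathcal S}Q(w)$. Hence $\mathcal L_\star=\mathbb E\min_{\|w\|_0\le n}Q(w)$.*

*(b) Suppose $w$ depends only on the inner products among $x,x_1,\dots,x_N$ and on independent randomness. Then $\hat y=\sum_iw_iy_i$ has risk $\mathbb EQ(w)$ for every task with spectrum $(a_j)$, including a deterministic one.*

The proof is in Appendix A. The proposition shows that $\mathcal L_\star$ is the minimax risk over all task distributions with the given spectrum, and that one rule attains this risk on each of them. We therefore work with the Gaussian task.

Let $b_j(w)=\langle\phi_j(x),S_j(w)\rangle=\sum_iw_iP_j(\rho_i)$. Since $\|\phi_j(x)\|=1$,
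$$Q(w)=\sum_ja_j(1-b_j)^2+\sum_ja_j\|S_j(w)-b_j\phi_j(x)\|^2+\sigma^2\|w\|^2. \tag{2}$$
The first sum is a bias, and it depends on the features only through the scores. The second is interference from parts of the task that are irrelevant to the query. A retriever can try to reduce both.

## 3 Main Results

### 3.1 Sample Complexity of Retrieval

**Theorem 1.** *Fix $k\ge0$.*

*(a) For all $1\le n\le N$,*
$$\mathcal L_\star\ \ge\ A_k\left(1-\frac{C_k\sqrt n}{\sigma}\Big(\frac{1+\ell}{d}\Big)^{(k+1)/2}\right).$$
*The same bound holds if the corpus features are any $N$ fixed points on the sphere.*

*(b) Suppose $N/n\to\infty$, $\alpha\to0$, $n\alpha^{2k}\to\infty$ and $n\alpha^{2k+2}\to0$. Then $\mathcal L_\star\to A_k$. The limit is attained by $\hat y=\frac1n\sum_{i\in\mathcal S}\omega(x^\top x_i)y_i$ for a polynomial $\omega$, that is, by one attention head with a polynomial activation.*

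See Appendix B for the proof. Without retrieval, degree $k$ is learned at $n\asymp d^k$ (Ghorbani et al., 2021). Theorem 1 replaces $d$ by $\alpha^{-2}=d/(2\ell)$.

For example, let $n=d^{p}$ and $\log N=d^{q}$ with $0<q<1$. If $p/(1-q)$ is not an integer, exactly the degrees up to $\lfloor p/(1-q)\rfloor$ are learned. Part (a) with $k=0$ shows that a bounded prompt learns a fixed fraction of the nonconstant part only if $\log N=\Omega(d)$. This is true even for a corpus designed for the purpose.

### 3.2 Exact Risk and the Optimal Retriever

We now examine the transition at degree $k$.

**Assumption 1.** *$N/n\to\infty$ and $\log N\le d^{1/(9(k+1)^2)}$.*

The second condition covers all polynomial and quasi-polynomial corpora. Let $J=\{j<k:a_j>0\}$ be the set of lower degrees present in the task, and define
$$\Gamma_k=\min_{(c_j)}\ \max_{|s|\le1}\Big|s^k+\sum_{j\in J}c_js^j\Big|. \tag{3}$$
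Then $\Gamma_k=1$ if $J$ is empty, and $\Gamma_k=2^{1-k}$ if $J=\{0,\dots,k-1\}$.

**Theorem 2.** *Let $k\ge2$ and $a_k>0$. Suppose Assumption 1 holds and $n\alpha^{2k}\to\psi\in(0,\infty)$. Put $v=\sigma^2+a_k+A_k$. Then*
$$\mathcal L_\star\ \longrightarrow\ A_k+\frac{a_kv}{v+a_k\Gamma_k^2\psi}. \tag{4}$$
*For every $\varepsilon>0$, this limit is attained within $\varepsilon$ by a retriever that uses only the scores. If $a_0,\dots,a_{k-1}>0$, it draws them from a smoothing of the law on the nodes $\alpha\cos(\pi i/k)$ that has mass $1/(2k)$ at $i=0,k$ and mass $1/k$ at $0<i<k$.*

The proof is in Appendix D.1. To compare with the linear theory, rewrite (4) as
$$\mathcal L_\star=a_k+A_k-\frac{a_k^2\,\kappa n}{a_k\kappa n+vD_k}+o(1),\qquad \kappa=\frac{\Gamma_k^2(\alpha^2d)^k}{k!}.$$
This has the form of Theorem 2 of Li et al. (2024), with $\kappa$ in place of $\alpha^2d+1$. Here it is the optimum over all architectures and retrievers.

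The nodes have a simple explanation. The average of $f$ over the points with score $\rho$ is $\sum_jf_j(x)P_j(\rho)$. The model observes this curve on $[-\alpha,\alpha]$ and must extrapolate it to $\rho=1$. Chebyshev nodes are the classical design for polynomial extrapolation (Kiefer and Wolfowitz, 1959; Hoel and Levine, 1964).

The harder part is to show that looking beyond the scores does not help. A retriever can search $\binom Nn$ subsets for one whose interference terms in (2) cancel. The following inequality rules this out.

**Lemma 1 (Small-ball inequality).** *Fix an integer $j$, a real $\tau\in[1,j]$, and $M,\delta>0$. Put $\gamma=1/(8\tau)$ and $\theta=d^{-1/2+\gamma}$. There is $c>0$ such that the following holds for all large $d$. Let $n\ge d^{\tau-\gamma}$ and $m\le n$, let $|w_i|\le M/\sqrt n$ for $i\le m$, and let $z_1,\dots,z_m$ be independent with law $\mu$. Then for every $h\in\mathbb R^{D_j}$,*
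$$\mathbb P\Big(\Big\|\sum_iw_i\phi_j(z_i)-h\Big\|^2\le\|w\|^2-\delta\ \text{ and }\ \max_{i\ne l}|z_i^\top z_l|\le\theta\Big)\le e^{-cd^{\tau}}.$$

We prove it in Appendix C.1. In Theorem 2, the logarithm of the number of subsets is of order $n\ell\asymp d^k\ell^{1-k}$. This is $o(d^k)$ precisely when $k\ge2$, so a union bound applies.

### 3.3 Nearest-neighbor Retrieval

**Theorem 3.** *Let $k\ge1$ and $a_0,\dots,a_k>0$. Suppose Assumption 1 holds, $n/d^k\to\infty$, and $n(k!)^2/(2\ell d)^k\to I\in[0,\infty)$. Put $v'=\sigma^2+A_k$. Then*
$$\mathcal L_{\rm top}\longrightarrow A_k+\frac{a_kv'}{v'+a_kI},\qquad\text{whereas}\qquad\mathcal L_{\rm rand}\longrightarrow A_k .$$

See Appendix D.2 for the proof. When $d^k\ll n\ll(\ell d)^k$, nearest neighbors lose the whole degree-$k$ component and random examples recover it. The reason is that the largest scores crowd into an interval of length about $1/\sqrt{\ell d}$, while random scores spread over length $1/\sqrt d$.

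For tasks with $a_0,\dots,a_k>0$ and $k\ge2$, each retriever below has its transition at $\kappa n\asymp D_k$.

| Retriever | Polynomials attached to its scores | Factor $\kappa$ |
|---|---|---|
| Nearest neighbors | Laguerre | $k!/(\alpha^2d)^k$ |
| Random examples | Hermite | $1$ |
| Optimal | Chebyshev | $(\alpha^2d)^k/(4^{k-1}k!)$ |

**The Gaussian proxy.** Lower degrees also matter in the model of Li et al. (2024). There $x,\beta,g_i\sim\mathcal N(0,I_d)$ and $x_i=\alpha x+\sqrt{1-\alpha^2}g_i$. Add an independent intercept $\beta_0\sim\mathcal N(0,d)$ to the task, and reveal $u=\beta_0+\alpha x^\top\beta$ to the model.

The prompt then reduces to $n$ independent examples with noise at least $\sigma$, and the target is $u+(1-\alpha)x^\top\beta$. Let $V\le\|x\|^2$ be the posterior variance of $x^\top\beta$ given these examples. Observing $u$ lowers it to $V/(1+\alpha^2V/d)$. The risk is therefore at least $(1-\alpha)^2(\mathbb EV-\alpha^2(d+2))$. After division by $d$, correlation gains only $O(\alpha)$ over independent examples. So the factor $\alpha^2d+1$ depends on the absence of an intercept.

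## 4 Related Work

The closest work is Li et al. (2024). Guo et al. (2025) study RAG as noisy in-context linear regression. Li and Long (2026) bound the gain from query-aligned selection in Bayesian linear regression. Basu et al. (2023) and Zhu et al. (2026) analyze retrieval as local nonparametric learning. In our regime all examples are nearly orthogonal to the query, and locality gives no information.

For random examples, the degree-by-degree learning curve is due to Ghorbani et al. (2021), and its transitions were computed by Xiao et al. (2022). Theorems 1–3 give the corresponding results when examples are selected for the query.

The design in Theorem 2 is that of Kiefer and Wolfowitz (1959) for the leading coefficient of a polynomial. Optimal design has been applied to subsampling in fixed dimension by Wang et al. (2019) and Reuter and Schwabe (2023). Hübotter et al. (2025) select data by minimizing the posterior variance at the query, which is the objective in Proposition 1. They also observe that nearest neighbors can be redundant. Our contribution is the exact high-dimensional value of this objective, and the proof that a one-dimensional design is optimal among all subsets. Cuconasu et al. (2024) report that random documents can improve RAG. This is consistent with Theorem 3, though we do not claim the same mechanism.

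Restricted isometry bounds for heavy-tailed columns (Guédon et al., 2017) control all sparse combinations well below the critical sparsity. At our scale a near-isometry is false, since a sparse combination has constant correlation with $\phi_k(x)$. The proof of Lemma 1 instead combines Marton's (1986) device of conditioning on a rare event with a self-normalized martingale bound (Bercu and Touati, 2008; Delyon, 2009).

## 5 Discussion

Two conclusions follow. Retrieval divides the effective dimension by $2\log(N/n)$, and no retriever or architecture does better. For tasks that mix several degrees, the gain comes from the spread of the retrieved similarities, which nearest-neighbor search makes small.

**Future directions and limitations.** Our results are theoretical, and we report no experiments. They assume uniform features, positive label noise, and retrievers that cannot see unopened labels. Structured tasks may be easier than the minimax value suggests. If the intrinsic dimension is comparable to $\log N$, then $\alpha$ is not small and Theorem 3 does not apply. Theorem 1 locates the transitions for $k=1$ and for corpora beyond Assumption 1, but we do not determine the optimal risk inside them. For $k=1$, selection can cancel interference, as in sparse regression codes (Venkataramanan et al., 2014). Anisotropic features and learned embeddings are natural next steps.

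# Appendix

## A Equivalence between Retrieval and Sparse Approximation

**Proof of Proposition 1.** Condition on the features and the retriever's random seed. For the Gaussian task, $(f(x),y_1,\dots,y_N)$ is centered Gaussian, and $Q(w)=\mathbb E(f(x)-\sum_iw_iy_i)^2$.

The event that the retriever opens $i_1,\dots,i_n$ in this order is determined by $y_{i_1},\dots,y_{i_n}$. On that event, the posterior of $f(x)$ is therefore its conditional law given these labels. This law has variance $\min Q(w)$ over $w$ supported on $\{i_1,\dots,i_n\}$. The variance does not depend on the label values, so the best set can be chosen from the features alone. This proves (a), for any corpus features.

For (b), replacing $f$ by $f\circ R$ for an independent Haar orthogonal matrix $R$ does not change the risk. By Schur orthogonality, $\mathbb Ef(Rz)f(Rz')=\sum_ja_jP_j(z^\top z')$. The risk of a linear rule depends only on these second moments. ∎

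## B Analysis of Sample Complexity

### B.1 Supporting Results

**Gegenbauer polynomials.** We use two standard identities (Atkinson and Han, 2012, Chapter 2). The Funk–Hecke formula says that a degree-$j$ harmonic $g$ has average $P_j(\rho)g(x)$ over $\{z:x^\top z=\rho\}$. Laplace's formula says that
$$P_j(\rho)=\mathbb E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,U\big)^j,$$
where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

The quantity in parentheses has modulus at most one, and $\mathbb E|U|^p\le C_pd^{-p/2}$. Hence, for real $\tau\ge1$,
$$\sup_{j\ge\tau}P_j(\rho)^2\le C_\tau\big(|\rho|^{2\tau}+d^{-\tau}\big). \tag{5}$$
Expanding the power gives $P_j(\rho)=\rho^j+O(1/d)$ coefficientwise. If $\ell\to\infty$ and $\alpha\to0$, it also gives
$$p_j(s):=\alpha^{-j}P_j(\alpha s)\longrightarrow s^j\quad\text{coefficientwise}. \tag{6}$$

**Scores.** A score has density $c_d(1-\rho^2)^{(d-3)/2}$ with $c_d\sim\sqrt{d/2\pi}$. It satisfies $\mathbb P(\rho>t)\le e^{-dt^2/2}$ for $t\ge0$ (Ball, 1997). By (1), $\mathbb P(|\rho|>\alpha+t)\le2(n/N)e^{-dt^2/2}$. Integrating gives, for $p\ge1$,
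$$\mathbb E\sum_{i\le N}(|\rho_i|-\alpha)_+^{p}\le C_p\,n\,d^{-p/2}. \tag{7}$$
Combining (5) and (7),
$$\mathbb E\max_{|\mathcal S|=n}\ \sup_{j>k}\ \sum_{i\in\mathcal S}P_j(\rho_i)^2\le C_k\,n\Big(\frac{1+\ell}d\Big)^{k+1}. \tag{8}$$
Both bounds use only the uniformity of the query. If $\ell\to\infty$ and $\alpha\to0$, the density $g_d$ of $\rho/\alpha$ satisfies, for fixed $s_0$,
$$\min_{|s|\le s_0}g_d(s)\ge e^{-(s_0^2+o(1))\ell}. \tag{9}$$

**Entropy.** We use the Donsker–Varadhan inequality
$$\mathbb E_{\pi'}G\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^G.$$
An $L$-Lipschitz function $\Phi$ on the sphere is sub-Gaussian with variance proxy $CL^2/d$ (Vershynin, 2018, Theorem 5.1.4). Together these facts give
$$\int\Phi\,d\pi'\le\int\Phi\,d\mu+CL\sqrt{\mathrm{KL}(\pi'\|\mu)/d}. \tag{10}$$

### B.2 Retrieval with a Prescribed Score Law

We say that examples have *score law* $\nu$ if, given $x$, they are independent, their scores have law $\nu$, and each is uniform given its score. Write $\nu_x$ for the law of one such example.

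**Lemma 2.** *Suppose $\ell\to\infty$ and $\alpha\to0$. Let $s$ have a fixed bounded density $g$ supported in $[-s_0,s_0]$, with $s_0<1$. With probability $1-o(1)$, a retriever using only scores obtains $n$ examples whose score law is that of $\alpha s$.*

**Proof.** By (9), $B_d=\sup g/g_d=o(N/n)$. Accept example $i$ with probability $g(\rho_i/\alpha)/(B_dg_d(\rho_i/\alpha))$. Conditionally on which examples are accepted, they have the required law. Their number is binomial with mean $N/B_d\gg n$. ∎

If the retriever fails we predict zero, which adds $o(1)$ to the risk.

**Lemma 3.** *Let $n$ examples have a score law $\nu$ with a density. Let $\omega$ be a polynomial of degree at most $k$, and put $\bar b_j=\mathbb E_\nu[\omega P_j]$.*

*(a) The rule $\hat y=\frac1n\sum_i\omega(\rho_i)y_i$ has risk at most*
$$\sum_ja_j(1-\bar b_j)^2+(1+\sigma^2)\,\mathbb E_\nu\omega^2/n .$$

*(b) Let $r\le k$, $n/d^r\to\infty$ and $\mathbb E_\nu\rho^{2r+2}=O(d^{-(r+1)/2})$. Suppose an affine function of $\rho$, which may depend on $d$, converges in all moments to a law with infinite support. Then another linear rule satisfies the same bound with $A_r+\sigma^2+o(1)$ in place of $1+\sigma^2$.*

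**Proof.** (a) Given $f$ and $x$, the mean of $\hat y$ is $\sum_j\bar b_jf_j(x)$ by Funk–Hecke. This gives the first term. The expected conditional variance is at most $\mathbb E[\omega(\rho_1)^2y_1^2]/n$, which is the second term.

(b) Let $\Pi$ be the orthogonal projection in $L^2(\nu_x)$ onto the polynomials of degree at most $r$ on the sphere. Let $G$ be its kernel and $D=O(d^r)$ its rank, so that $\int G(z,z)\,d\nu_x=\iint G^2\,d\nu_xd\nu_x=D$. Choose $m$ with $d^r\ll m\ll n$, and set
$$\hat f=\frac1m\sum_{i\le m}y_iG(x_i,\cdot),\qquad
\hat y=\int\omega\hat f\,d\nu_x+\frac1{n-m}\sum_{i>m}\omega(\rho_i)\big(y_i-\hat f(x_i)\big).$$
Given $f$, $x$ and the first $m$ examples, $\hat y$ has the same mean as in (a). Its conditional variance is at most
$$\frac1{n-m}\int\omega^2\big((f-\hat f)^2+\sigma^2\big)\,d\nu_x. \tag{11}$$

We first show that $\hat f$ is close to $f_{\le r}$ in $L^2(\nu_x)$. It is an unbiased estimate of $\Pi f$, with $\mathbb E\|\hat f-\Pi f\|^2\le(1+\sigma^2)D/m=o(1)$. Also $\Pi f=f_{\le r}+\Pi f_{>r}$. With $K=\sum_{j>r}a_jP_j$ and independent $z,z'\sim\nu_x$,
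$$\mathbb E\|\Pi f_{>r}\|^2=\mathbb E\big[G(z,z')K(z^\top z')\big]\le\big(D\,\mathbb EK(z^\top z')^2\big)^{1/2}.$$
Here $z^\top z'=\rho\rho'+\sqrt{(1-\rho^2)(1-\rho'^2)}\,U$. By (5) and the moment assumption, $\mathbb EK^2=O(d^{-r-1})$. Thus $\mathbb E\|\hat f-f_{\le r}\|^2=o(1)$.

Next we insert the weight $\omega^2$. By Funk–Hecke, the average of $(\hat f-f_{\le r})^2$ over the points with score $\rho$ is a polynomial $R(\rho)$ of degree at most $2r$, nonnegative on $[-1,1]$. On polynomials of degree at most $2k$, the $L^4(\nu)$ and $L^2(\nu)$ norms are equivalent uniformly in large $d$, by the assumed convergence of moments. Hölder's inequality extends the equivalence to $L^1(\nu)$. Therefore
$$\mathbb E_\nu[\omega^2R]\le\|\omega\|_4^2\|R\|_2\le C\,\mathbb E_\nu\omega^2\,\mathbb E_\nu R,$$
and the expectation of the right side is $o(\mathbb E_\nu\omega^2)$.

Finally, $\mathbb E\int\omega^2f_{>r}^2\,d\nu_x=A_r\mathbb E_\nu\omega^2$. The triangle inequality in (11) completes the proof. ∎

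By Cauchy–Schwarz and (5), the higher coefficients in Lemma 3 satisfy
$$\sup_{j>k}\bar b_j^2\le C\,\mathbb E_\nu\omega^2\,\big(\mathbb E_\nu\rho^{2k+2}+d^{-k-1}\big). \tag{12}$$

### B.3 Proof of Theorem 1

(a) Let $w$ minimize $Q$ over $n$-sparse vectors. Then $\sigma^2\|w\|^2\le Q(0)=1$. By (2),
$$Q(w)\ge A_k\big(1-2\sup_{j>k}|b_j(w)|\big).$$
Apply Cauchy–Schwarz to $b_j(w)$, take expectations, and use (8).

(b) The lower bound follows from (a). For the upper bound, use Lemma 2 with $s$ uniform on $[-\frac12,\frac12]$. By (6), the Gram matrix of $p_0(s),\dots,p_k(s)$ has a nonsingular limit. So there is a polynomial $\tilde\omega$ of degree at most $k$ with $\mathbb E\tilde\omega(s)^2=O(1)$ and $\mathbb E[\tilde\omega(s)p_j(s)]=\alpha^{k-j}$ for $j\le k$.

Take $\omega(\rho)=\alpha^{-k}\tilde\omega(\rho/\alpha)$. Then $\bar b_j=1$ for $j\le k$, and $\mathbb E_\nu\omega^2=O(\alpha^{-2k})=o(n)$. By (12), $\sup_{j>k}|\bar b_j|=O(\alpha)$. Lemma 3(a) gives risk at most $A_k+o(1)$. ∎

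## C Analysis of Arbitrary Retrievers

### C.1 Proof of Lemma 1

Write $\phi=\phi_j$, $K(z,z')=P_j(z^\top z')$ and $S=\sum_iw_i\phi(z_i)$. Let $\mathcal E$ be the event in the lemma and $H=\log(1/\mathbb P(\mathcal E))$. We may assume $H\le d^\tau$, since otherwise the claim holds with $c=1$. Then $H\le nd^\gamma$.

In this proof, $\mathbb E$ denotes expectation **conditional on $\mathcal E$**, and $\mathbb E_i$ conditions further on $z_1,\dots,z_{i-1}$. Let $q_i$ be the resulting conditional density of $z_i$ with respect to $\mu$, and put $H_i=\int q_i\log q_i\,d\mu$. The chain rule for relative entropy gives
$$\sum_i\mathbb EH_i=H .$$
We construct a centered random vector $u$ and use
$$\|w\|^2-\delta\ \ge\ \mathbb E\|S-h\|^2\ \ge\ 2\,\mathbb E\langle u,S\rangle-\mathbb E\|u\|^2. \tag{13}$$

**Step 1: The test vector.** Put $\Lambda=\exp(d^{2\gamma}/4)$, and define
$$\chi_i=\mathbf 1\{q_i(z_i)\le\Lambda\},\qquad d\mu_i=q_i\mathbf 1\{q_i\le\Lambda\}\,d\mu,\qquad \bar\phi_i=\int\phi\,d\mu_i .$$
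Since $t\log t\ge-1$, we have $\mathbb E_i(1-\chi_i)\le(H_i+1)/\log\Lambda$. Hence
$$\sum_iw_i^2\,\mathbb E(1-\chi_i)\le\frac{M^2(H+n)}{n\log\Lambda}\le8M^2d^{-\gamma}. \tag{14}$$
For every unit vector $z$, the tail bound for scores gives
$$\mu_i\{z':|z^\top z'|>\theta\}\le2\Lambda e^{-d\theta^2/2}=2/\Lambda. \tag{15}$$
By (5) with exponent one, $\|\bar\phi_i\|^2=\iint K\,d\mu_id\mu_i\le C\theta+2/\Lambda=o(1)$.

Define the martingale
$$u_i=\sum_{l\le i}w_l\big(\chi_l\phi(z_l)-\bar\phi_l\big),\qquad u=u_m,$$
and let $F_i(z)=\langle u_{i-1},\phi(z)\rangle$. Orthogonality of increments gives $\mathbb E\|u\|^2\le\|w\|^2$. Increments after time $i$ are orthogonal to $\phi(z_i)$, so
$$\mathbb E\langle u,S\rangle=\sum_iw_i^2\,\mathbb E\big[\chi_i-\langle\bar\phi_i,\phi(z_i)\rangle\big]+\sum_iw_i\,\mathbb EF_i(z_i).$$
The first sum is $\|w\|^2-o(1)$ by (14) and the bound on $\bar\phi_i$. Thus (13) implies
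$$\delta-o(1)\le2\sum_i|w_i|\,|\mathbb EF_i(z_i)|. \tag{16}$$

**Step 2: Correlation with the past costs entropy.** For fixed $z$, the sequence $F_i(z)$ is a martingale with increments
$$\Delta_l(z)=w_l\Big(\chi_lK(z_l,z)-\int K(z',z)\,d\mu_l(z')\Big).$$
Set $V_i(z)=\sum_{l<i}\big(\Delta_l(z)^2+\mathbb E_l\Delta_l(z)^2\big)$. The inequality $e^{t-t^2/2}\le1+t+t^2/2$ holds for all real $t$. It gives
$$\mathbb E_l\exp(\lambda\Delta_l-\lambda^2\Delta_l^2/2)\le\exp(\lambda^2\mathbb E_l\Delta_l^2/2).$$
Iterating this and integrating over $z$,
$$\mathbb E\int\exp\big(\lambda F_i(z)-\lambda^2V_i(z)/2\big)\,d\mu(z)\le1\qquad(\lambda\in\mathbb R).$$

The law of $(z_1,\dots,z_i)$ has relative entropy $\mathbb EH_i$ with respect to the law in which $z_i$ is redrawn independently from $\mu$. The Donsker–Varadhan inequality therefore gives $\lambda\mathbb EF_i(z_i)\le\mathbb EH_i+\lambda^2\mathbb EV_i(z_i)/2$. Optimizing over $\lambda$,
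$$|\mathbb EF_i(z_i)|\le\sqrt{2\,\mathbb EH_i\ \mathbb EV_i(z_i)}. \tag{17}$$

**Step 3: The variance keeps its typical order.** Let
$$\pi_i=\frac1n\sum_{l<i}(\delta_{z_l}+\mu_l),\qquad \Phi_i(z)=\int\min(|z^\top z'|,\theta)^{2\tau}\,d\pi_i(z').$$
The measure $\pi_i$ has mass at most $2$ and is determined by $z_1,\dots,z_{i-1}$. From the formula for $\Delta_l$, we have $V_i(z)\le3M^2\int K(z',z)^2\,d\pi_i(z')$.

On $\mathcal E$, $|z_l^\top z_i|\le\theta$ for $l<i$. Together with (5) and (15), this yields
$$V_i(z_i)\le C\big(\Phi_i(z_i)+d^{-\tau}\big).$$

We bound $\Phi_i(z_i)$ by (10). Its uniform average satisfies $\int\Phi_i\,d\mu\le Cd^{-\tau}$. For a unit vector $e$, Gershgorin's theorem applied to the Gram matrix of the $z_l$, together with (15), gives
$$\int(e^\top z')^2\,d\pi_i(z')\le(1/n+\theta)+(\theta^2+2/\Lambda)\le4\theta .$$
The function $t\mapsto\min(|t|,\theta)^{2\tau}$ is $2\tau\theta^{2\tau-1}$-Lipschitz. By Cauchy–Schwarz, $\Phi_i$ is then $C\theta^{2\tau-1/2}$-Lipschitz. So (10) gives
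$$\mathbb E_i\Phi_i(z_i)\le Cd^{-\tau}+C\theta^{2\tau-1/2}\sqrt{H_i/d}.$$
Sum over $i$, and use Cauchy–Schwarz and $H\le nd^\gamma$:
$$\sum_i\mathbb EV_i(z_i)\le Cn\big(d^{-\tau}+\theta^{2\tau-1/2}d^{(\gamma-1)/2}\big)\le Cnd^{-\tau}. \tag{18}$$
The last step holds because the second power of $d$ has exponent $-\tau-\frac14+2\tau\gamma=-\tau$.

**Step 4: Conclusion.** Combining (16)–(18) with Cauchy–Schwarz,
$$\delta-o(1)\le\frac{2M}{\sqrt n}\sqrt{2H\cdot Cnd^{-\tau}}\le C\sqrt{H/d^\tau}.$$
All error terms are uniform in $n,m,w,h$. Hence $H\ge cd^\tau$. ∎

### C.2 A Lower Bound for Every Retrieved Set

**Lemma 4.** *Let $k\ge1$, $a_k>0$ and $\tau\in[k,k+1]$. Suppose*
$$n\ge d^{\tau-1/(8\tau)},\qquad n(1+\ell)=o(d^\tau),\qquad n\big((1+\ell)/d\big)^{k+1}\to0. \tag{19}$$
*Let $\mathcal S$ be any random set of $n$ indices. Suppose there is a random polynomial $q=P_k+\sum_{j\in J}c_jP_j$ with $c_j=o_{\mathbb P}(1)$ such that, for constants $I\ge0$ and $C$,*
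$$\sum_{i\in\mathcal S}q(\rho_i)^2\le I+o_{\mathbb P}(1),\qquad n\sum_{i\in\mathcal S}q(\rho_i)^4\le C+o_{\mathbb P}(1). \tag{20}$$
*Then, with $v_\tau=\sigma^2+\sum_{j\ge\tau}a_j$,*
$$\liminf\ \mathbb E\min_{\operatorname{supp}w\subseteq\mathcal S}Q(w)\ \ge\ A_k+\frac{a_kv_\tau}{v_\tau+a_kI}.$$

**Proof.** Fix $\delta\in(0,1)$, a large $M$, and an integer $j_0\ge\tau$. Let $w^\star$ be the minimizer, so $Q(w^\star)\le1$.

**Step 1: Discretization.** Round the coordinates of $w^\star$ independently and without bias to adjacent multiples of $\delta/\sqrt n$. The quadratic part of $Q$ has diagonal entries $1+\sigma^2$. So some outcome $w$, still supported in $\mathcal S$, satisfies
$$Q(w)\le Q(w^\star)+(1+\sigma^2)\delta^2\le B:=2+\sigma^2 .$$
By (2), $\|w\|^2\le B/\sigma^2$, and $|b_j(w)|\le1+\sqrt{B/a_j}$ whenever $a_j>0$.

Let $\mathcal G$ be the deterministic set of all $n$-sparse grid vectors with squared norm at most $B/\sigma^2$. A volume bound gives $|\mathcal G|\le\binom NnC_\delta^n$. By (19), $\log|\mathcal G|=o(d^\tau)$.

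Split each $w\in\mathcal G$ as $w^\flat+w^\sharp$, where $w^\flat$ keeps the coordinates of size at most $M/\sqrt n$.

**Step 2: Interference does not cancel.** By (19), $\log N=\ell+\log n=o(d^{1/(8\tau)})$. So with probability at least $1-N^2e^{-d\theta^2/2}=1-o(1)$, all pairs of corpus features have inner product at most $\theta$ in absolute value, with $\theta$ as in Lemma 1.

Fix $w\in\mathcal G$, a degree $j\in[\tau,j_0]$ with $a_j>0$, and $b\in\delta\mathbb Z$ with $|b|\le2+\sqrt{B/a_j}$. The vector $h=b\phi_j(x)-S_j(w^\sharp)$ is independent of the features in the support of $w^\flat$. Apply Lemma 1 conditionally on $h$, and take a union bound. With probability $1-o(1)$, all these choices satisfy
$$\|S_j(w)-b\phi_j(x)\|^2\ge\|w^\flat\|^2-\delta .$$
For the rounded minimizer, choose $b$ within $\delta$ of $b_j(w)$. Pythagoras' theorem gives
$$\|S_j(w)-b_j\phi_j(x)\|^2\ge\|w^\flat\|^2-2\delta. \tag{21}$$

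**Step 3: The bias.** By (8) and (19), $\sup_{j>k}|b_j(w)|=o_{\mathbb P}(1)$. The $b_j(w)$ with $j\in J$ are bounded, so
$$b_k(w)=\sum_iw_iq(\rho_i)+o_{\mathbb P}(1).$$
The support of $w^\sharp$ has at most $nB/(\sigma M)^2$ elements. By Cauchy–Schwarz and the fourth-moment bound in (20), the sum of $q(\rho_i)^2$ over this support is at most $C/M+o_{\mathbb P}(1)$. Hence, with probability $1-o(1)$,
$$|b_k(w)|\le\sqrt I\,\|w^\flat\|+\varepsilon,\qquad\varepsilon=C/\sqrt M<1, \tag{22}$$
where $C$ does not depend on $\delta,M,j_0$.

**Step 4: Conclusion.** Put $\tilde v=\sigma^2+\sum_{\tau\le j\le j_0}a_j$. Inserting (21) and (22) into (2) gives, with probability $1-o(1)$,
$$Q(w)\ge A_k+\min_{t\ge0}\big\{a_k(1-\varepsilon-\sqrt I\,t)_+^2+\tilde vt^2\big\}-3\delta
=A_k+\frac{(1-\varepsilon)^2a_k\tilde v}{\tilde v+a_kI}-3\delta .$$
Since $Q(w^\star)\ge0$ always, we may pass to expectations. Let $d\to\infty$, and then let $\delta\to0$ and $M,j_0\to\infty$. ∎

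## D Analysis of the Exact Risks

### D.1 Proof of Theorem 2

**Lower bound.** We apply Lemma 4 to the optimal set $\mathcal S$ with $\tau=k$. Since $n\asymp(d/\ell)^k$, Assumption 1 gives $n\ge d^{k-1/(8k)}$ for large $d$. Also $n\ell\asymp d^k\ell^{1-k}=o(d^k)$ and $n\alpha^{2k+2}\to0$. So (19) holds.

Let $(c_j^\star)$ attain (3), and take
$$q=P_k+\sum_{j\in J}\alpha^{k-j}c_j^\star P_j .$$
Put $u_i=(|\rho_i|/\alpha-1)_+$. By (6),
$$\alpha^{-k}|q(\rho_i)|\le\Gamma_k+o(1)+C(u_i+u_i^k).$$
By (7), $\mathbb E\sum_{i\le N}u_i^p\le C_pn\ell^{-p/2}=o(n)$ for every $p\ge1$. Minkowski's inequality then gives, for $p=2,4$,
$$\sum_{i\in\mathcal S}q(\rho_i)^p\le n\alpha^{kp}\big(\Gamma_k+o_{\mathbb P}(1)\big)^p .$$
Thus (20) holds with $I=\Gamma_k^2\psi$. Since $v_k=v$, Lemma 4 gives the lower bound in (4).

**The design.** For a law $\zeta$ on $[-1,1]$, let
$$e(\zeta)^2=\min_{(c_j)}\int\Big(s^k+\sum_{j\in J}c_js^j\Big)^2d\zeta .$$
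By the Hahn–Banach and Riesz theorems, some signed measure $\eta$ of total variation one annihilates $s^j$ for $j\in J$ and has $\int s^kd\eta=\Gamma_k$. Cauchy–Schwarz gives $e(|\eta|)\ge\Gamma_k$.

When $J=\{0,\dots,k-1\}$, we can take $\eta$ to be the law on $\cos(\pi i/k)$ described in the theorem, with signs $(-1)^i$. By discrete cosine orthogonality, it annihilates the Chebyshev polynomials $T_0,\dots,T_{k-1}$ and gives $T_k=2^{k-1}s^k+\cdots$ the value one.

Mix $|\eta|$ with a small multiple of the uniform law. The Gram matrix of the monomials becomes nonsingular, and there $e$ is a continuous function of the moments. By weak approximation, for each $\varepsilon>0$ there is a law $\zeta$ with a bounded density, supported in a compact subinterval of $(-1,1)$, such that $e(\zeta)\ge\Gamma_k-\varepsilon$.

**Upper bound.** Retrieve scores $\alpha s$ with $s\sim\zeta$, using Lemma 2. Fix $b\in[0,1]$. Let $\tilde\omega$ be the element of $\operatorname{span}\{p_j:j\in J\cup\{k\}\}$ with
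$$\int\tilde\omega p_j\,d\zeta=\alpha^{k-j}\quad(j\in J),\qquad\int\tilde\omega p_k\,d\zeta=b .$$
By (6), the Gram matrix of these $p_j$ converges to that of the monomials. The inverse of the limit has $(k,k)$ entry $e(\zeta)^{-2}$. Hence $\int\tilde\omega^2d\zeta\to b^2/e(\zeta)^2$.

Take $\omega(\rho)=\alpha^{-k}\tilde\omega(\rho/\alpha)$. Then $\bar b_j=1$ for $j\in J$ and $\bar b_k=b$. By (12), $\sup_{j>k}|\bar b_j|\to0$.

Lemma 3(b) applies with $r=k-1$, because $n\gg d^{k-1}$, $|\rho|\le\alpha\le d^{-1/4}$, and $\rho/\alpha$ has the fixed law $\zeta$. It gives risk at most
$$A_k+a_k(1-b)^2+\frac{vb^2}{\psi\,e(\zeta)^2}+o(1).$$
Minimize over $b$ and let $\varepsilon\to0$ to obtain (4). ∎

### D.2 Proof of Theorem 3

Throughout, $n=O((\ell d)^k)$. By Assumption 1,
$$n(\ell/d)^{k+1}=O(\ell^{2k+1}/d)\to0. \tag{23}$$

**Random examples.** Take $\omega=\sum_{j\le k}D_jP_j$ in Lemma 3(a). Under the uniform law, $\mathbb E[P_iP_j]=\mathbf 1\{i=j\}/D_j$. So $\bar b_j=\mathbf 1\{j\le k\}$ and $\mathbb E\omega^2=O(d^k)=o(n)$. This gives $\mathcal L_{\rm rand}\le A_k+o(1)$. Theorem 1(a) and (23) give the matching lower bound.

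**The score law of nearest neighbors.** Let $t$ be the $(n+1)$st largest score. For fixed $s_0>0$, the number of scores above $s_0\alpha$ is binomial. Its mean is $o(n)$ if $s_0>1$, by the tail bound, and is much larger than $n$ if $s_0<1$, by (9). Hence $t/\alpha\to1$ in probability.

Given $t$, the retrieved examples, listed in random order, have score law $\nu$ equal to the original law conditioned on $\rho>t$. Since $0\le\min Q\le1$, it suffices to carry out the estimates below along deterministic sequences with $t/\alpha\to1$.

Put $h=1/(dt)\sim(2\ell d)^{-1/2}$ and $s=(\rho-t)/h$. On its support, the density of $s$ is proportional to
$$\Big(1-\frac{2ths+h^2s^2}{1-t^2}\Big)^{(d-3)/2}.$$
This converges to $e^{-s}$ and is at most $e^{-s/2}$. So $s$ converges in all moments to the standard exponential law. The monic orthogonal polynomials of that law are the Laguerre polynomials, with squared norms $(j!)^2$.

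Let $q_0,\dots,q_k$ be the monic orthogonal polynomials of $\nu$ in the variable $\rho$. By rescaling,
$$\mathbb E_\nu q_j^2\sim(j!)^2h^{2j},\qquad \mathbb E_\nu|q_k|^p=O(h^{kp})\quad\text{for every fixed }p. \tag{24}$$
In particular, $n\mathbb E_\nu q_k^2\to I$. Since $t,h=O(\alpha)$, the nonleading coefficients of $q_j$ are $O(\alpha)$. Since $P_i(\rho)=\rho^i+O(1/d)$ coefficientwise,
$$q_j=(1+O(1/d))P_j+\sum_{i<j}O(\alpha)P_i. \tag{25}$$

**Lower bound.** Take $\tau=k+1/(8(k+1))$, so that $v_\tau=v'$. We have $\tau-1/(8\tau)\le k$ and $n\ell=O(d^k\ell^{k+1})=o(d^\tau)$. With (23), this verifies (19).

Let $q$ be $q_k$ divided by its coefficient of $P_k$. By (25) it has the form required in Lemma 4, because all lower degrees belong to $J$. By (24), the two quantities in (20) have conditional means $I+o(1)$ and $O(1)$, and conditional variances $O(1/n)$. So (20) holds, and Lemma 4 gives the lower bound.

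**Upper bound.** Fix $b\in[0,1]$. Let $\mathcal B$ be the linear functional on polynomials of degree at most $k$ with $\mathcal B(P_j)=1$ for $j<k$ and $\mathcal B(P_k)=b$. Take
$$\omega=\sum_{j\le k}\frac{\mathcal B(q_j)}{\mathbb E_\nu q_j^2}\,q_j .$$
Then $\bar b_j=\mathcal B(P_j)$ for $j\le k$. By (24) and (25),
$$\mathbb E_\nu\omega^2=\frac{(b+O(\alpha))^2}{\mathbb E_\nu q_k^2}+O\big((\ell d)^{k-1}\big).$$
The last term is $o(n)$. Also $\mathbb E_\nu|\rho|^p=O(\alpha^p)$ for every fixed $p$, so (12) gives $\sup_{j>k}\bar b_j^2=O(\ell^{2k+1}/d)\to0$. Lemma 3(b) applies with $r=k$.

If $I>0$, the risk is at most $A_k+a_k(1-b)^2+v'b^2/I+o(1)$, and minimizing over $b$ gives the stated limit. If $I=0$, take $b=0$. Then $\mathbb E_\nu\omega^2/n=O(\alpha^2\ell^k)+o(1)\to0$, and the risk is at most $A_k+a_k+o(1)$. ∎
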